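# The price of off-line S-procedure multipliers in norm-bounded MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive controllers for discrete-time linear systems with memoryless norm-bounded uncertainty are considered, and S-procedure multipliers fixed off-line are compared with multipliers re-optimized on-line. For a quadratic constraint with $m$ multipliers, one stored vector increases the certified bound by a factor of at most $m+1$, whatever the plant dimensions and with or without unmeasured states. In the worst case no stored ellipsoid does better. Polynomially many ellipsoids lower the worst-case factor to order $m/\log m$ if the controller switches among them, and to order $\sqrt m$, up to a logarithmic factor, if it uses their convex hull.

Under full state measurement, nondecreasing factors $\alpha_1,\alpha_2,\dots$ along the predictions are compatible for all plants with the shift argument for recursive feasibility if and only if $\alpha_k^{-1}+\sum_{j\le k}\alpha_j^{-1}\le1$ for every $k$. If, in addition, a quadratically stabilizing gain is given and the constraint set is bounded, a recursively feasible scheme is obtained whose loss is bounded independently of the control horizon.

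## 1. Introduction

Robust Model Predictive Control (MPC) must enforce its constraints along every trajectory that the uncertainty can generate. For norm-bounded uncertainty this is usually done by the S-procedure, which attaches a multiplier to each uncertain quantity in the prediction. The designer then has to decide when these multipliers are computed.

In [2] a feedback gain and its scalings are recomputed from Linear Matrix Inequalities (LMIs) at every sampling time, and in the minimax schemes of [3] the multipliers are on-line decision variables. In [4] the on-line burden is reduced by storing one invariant ellipsoid for the state and the free control moves. In [5] the multipliers are fixed off-line by minimizing a largest eigenvalue, so that each robust constraint becomes one stored ellipsoid. The scheme of Franzè, Mattei, Ollio and Scordamaglia [1] extends this device to partial state measurements and input rate limits. It uses one further multiplier for the unmeasured state, and it orders the multipliers along the horizon with a view to recursive feasibility.

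Known estimates concern neighbouring problems. Approximate S-lemmas such as [6] compare the optimized relaxation with the true worst case. Ellipsoidal calculus [7] chooses weights for sums of independent ellipsoids, whereas here each uncertain input changes the bounds on the later ones. John's theorem [8] provides an approximating ellipsoid, but its factor grows with the signal dimensions and the ellipsoid need not come from any multipliers.

In this paper we ask **how much is lost by fixing the multipliers off-line, and how they should be fixed**. To the best of our knowledge, no bound on this loss has been given. We obtain:

- the exact worst-case loss $m+1$ of one stored vector, with a design that achieves it (Theorem 1), while the loss of the eigenvalue rule is unbounded already for $m=1$;
- nearly matching bounds on the number of ellipsoids needed for a prescribed loss (Theorem 2);
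- under full state measurement, the exact condition for nondecreasing losses to be compatible with the shift argument (Theorem 3);
- under full state measurement, quadratic stability and bounded constraints, an MPC algorithm with a horizon-independent loss (Theorem 4).

The upper bounds are relative to the on-line S-procedure, whose own conservatism is not studied here. The lower bounds hold for arbitrary stored ellipsoids centred at the origin, on single-input plants for which the on-line S-procedure is exact.

The arguments build on known ideas. Passing to reciprocal multipliers is a standard LMI manipulation [9]. After this step, Theorem 1 is a constructive instance of the Minkowski–Radon bound on the asymmetry of a convex body [10], and Theorem 3 refines its Helly-type proof to a chain of projections. The upper bounds of Theorem 2 adapt Rogers' random coverings [11] and Barvinok's polytope approximations [12]. The closed-loop analysis follows [15, 16].

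## Notation and preliminary results

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|x\|_P^2=x^TPx$. For a symmetric matrix $R\ge0$, let
$$\mathcal E(R)=\{w: ww^T\le R\}=\{R^{1/2}\eta:\|\eta\|\le1\}.$$
All ellipsoids below have this form. The support function of $\mathcal E(R)$ is $\xi\mapsto(\xi^TR\xi)^{1/2}$.

*S-lemma* [9]. Let $F_0,F_1$ be quadratic forms, with $F_1$ positive at some point. If $F_1\ge0$ implies $F_0\ge0$, then $F_0\ge\sigma F_1$ everywhere for some $\sigma\ge0$.

*Norming measures.* Let $\mathcal P$ be an $n$-dimensional space of continuous real functions on a compact set. By the Kiefer–Wolfowitz theorem [13], some finitely supported probability measure $\mu$ satisfies $\max g^2\le n\int g^2d\mu$ for all $g\in\mathcal P$. By the Batson–Spielman–Srivastava theorem [14], some nonnegative measure $\mu'$, carried by at most $4n$ of the same points, satisfies $\int g^2d\mu\le\int g^2d\mu'\le9\int g^2d\mu$ on $\mathcal P$. If $1\in\mathcal P$, the mass of $\mu'$ is at most $9$, and hence
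$$\max g^2\le 9n\max_{\operatorname{supp}\mu'}g^2\qquad\text{for all } g\in\mathcal P. \tag{1}$$

Consider the uncertain plant
$$x(t+1)=\Phi x(t)+Gu(t)+B_pp(t),\qquad q(t)=C_qx(t)+D_qu(t),\qquad p(t)=\Delta(t)q(t),$$
where $\Delta(t)$ is an arbitrary matrix with $\|\Delta(t)\|\le1$. The state is $x=(y,x_{na})$, and $y=Cx$ is measured. The unmeasured part, if present, satisfies $x_{na}^TSx_{na}\le1$ with $S>0$. Under the commands $u_k=Ky_k+c_k$, the predictions obey
$$x_{k+1}=\Phi_Kx_k+Gc_k+B_pp_k,\qquad q_k=C_Kx_k+D_qc_k,\qquad\|p_k\|\le\|q_k\|, \tag{2}$$
with $\Phi_K=\Phi+GKC$ and $C_K=C_q+D_qKC$.

## 2. Problem Formulation

Each cost, input, input rate, state or terminal requirement in [1] has the form $\|z\|^2\le J$. Here $z$ is linear in $y$, $x_{na}$, the moves $c_i$ and $p_0,\dots,p_{k-1}$, for some $k$.

We number the uncertainty channels backwards in time, that is, by their *lag*:
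$$s_0=z,\qquad v_j=p_{k-j},\quad s_j=q_{k-j}\quad(j=1,\dots,k).$$
If there are unmeasured states, we add $v_{k+1}=S^{1/2}x_{na}$ and $s_{k+1}=1$. With $m=k$ or $m=k+1$ channels, the vector $s=(s_0,\dots,s_m)$ satisfies
$$s=w+\sum_{j=1}^mM_jv_j,\qquad\|v_j\|\le\|s_j\|,\qquad M_{ij}=0\ \text{ for } i\ge j, \tag{3}$$
where $M_{ij}$ is the $i$-th block of $M_j$. The matrices $M_j$ are known off-line. The nominal vector $w=(w_0,\dots,w_m)$ contains all the dependence on the measurement and the moves.

For any $w$, let $V^{ex}(w)$ be the maximum of $\|z\|^2$ under (3). Multipliers $\tau\ge0$ certify the upper bound
$$V_\tau(w)=\sup_{v}\Big\{\|s_0\|^2+\sum_{j=1}^m\tau_j\big(\|s_j\|^2-\|v_j\|^2\big)\Big\}, \tag{4}$$
where $v$ is unconstrained. The on-line LMIs of [1] express $V_\tau(w)\le J$ for a stored $\tau$. Re-optimizing the multipliers would give
$$V^{on}(w)=\inf_{\tau\ge0}V_\tau(w).$$

These functions are homogeneous of degree two. Put $\mathcal W^{on}=\{V^{on}\le1\}$ and $\mathcal W^{ex}=\{V^{ex}\le1\}$, so that $\mathcal W^{on}\subseteq\mathcal W^{ex}$. The set $\mathcal W^{ex}$ is convex, because $z$ is linear in $w$ once the contractions $s_j\mapsto v_j$ are fixed.

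A set $\mathcal W$ is *safe* if $\mathcal W\subseteq\mathcal W^{ex}$. It has *loss at most $\alpha$* if
$$\mathcal W^{on}\subseteq\sqrt\alpha\,\mathcal W .$$
For $\mathcal W=\{V_\tau\le1\}$, this means $V_\tau\le\alpha V^{on}$.

**Off-line Multiplier Selection (OMS).** *Given $M_1,\dots,M_m$ but not $w$, find multipliers, or more generally safe ellipsoids, with small loss, and determine the least loss that can be guaranteed for all plants.* □

**Remark 1 -** Call channel $j$ *active* if there is a chain $0=j_0<\dots<j_r=j$ with all $M_{j_{i-1}j_i}\ne0$. An inactive channel affects neither $z$ nor any active channel. Setting the inactive $v_j$ to zero in (4) shows that zero multipliers are optimal for them. We therefore assign them zero multipliers and delete them, together with their blocks of $s$ and $w$. This can only reduce $m$. □

## 3. Off-line multiplier design

Let $E_j$ be the orthogonal projector onto the $j$-th block of $s$. The design uses the reciprocals $\lambda_j=1/\tau_j$, through the affine matrix function and the set
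$$R(\lambda)=E_0+\sum_{j=1}^m\lambda_j\,(E_j-M_jM_j^T),\qquad\Lambda=\{\lambda\in\mathbb R^m:R(\lambda)\ge0\}.$$
The truncation $(\lambda_1,\dots,\lambda_j,0,\dots,0)$ is denoted by $\lambda^{[j]}$.

**Lemma 1.**

1. *$\Lambda$ is a compact convex subset of the nonnegative orthant. It contains $0$ and a point $\lambda^\circ>0$ with $R(\lambda^\circ)>0$.*
2. *If $\lambda\in\Lambda$, then $R(\lambda^{[j]})\ge\lambda_jE_j$. In particular $\lambda^{[j]}\in\Lambda$.*
3. *For $\tau>0$ and $\lambda_j=1/\tau_j$, one has $V_\tau(w)\le1$ if and only if $ww^T\le R(\lambda)$. Moreover,*
$$\mathcal W^{on}=\bigcup_{\lambda\in\Lambda}\mathcal E(R(\lambda)). \tag{5}$$

*Proof -* Put $\lambda_0=1$. The $i$-th diagonal block of $R(\lambda)$ is $\lambda_iI-\sum_{j>i}\lambda_jM_{ij}M_{ij}^T$. On $\Lambda$, backward induction gives $\lambda\ge0$, and then $\lambda_j\|M_{ij}\|^2\le\lambda_i$. All channels are active, so $\Lambda$ is bounded. It is clearly closed and convex, and it contains $0$.

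The columns $M_1,\dots,M_j$ vanish in the block rows $j,\dots,m$. Hence
$$R(\lambda^{[j]})=\operatorname{diag}(R',\lambda_jI,0),$$
where $R'$ occupies the blocks $0,\dots,j-1$. If $R(\lambda^{[j-1]})$ is positive definite on these blocks, then $R'>0$ for small $\lambda_j>0$. This constructs $\lambda^\circ$ inductively. If $\lambda\in\Lambda$, then $R'$ is obtained from a principal submatrix of $R(\lambda)$ by dropping negative semidefinite terms. So $R'\ge0$, which proves item 2.

For item 3, let $D=\sum_{j=0}^m\lambda_jE_j$. The inequality $V_\tau(w)\le1$ reads
$$\Big\|D^{-1/2}\Big(w+\sum_jM_jv_j\Big)\Big\|^2\le1+\sum_j\|v_j\|^2/\lambda_j\quad\text{for all }v.$$
After homogenization, it says that $D^{-1/2}[\,w\ \ \sqrt{\lambda_1}M_1\ \cdots\ \sqrt{\lambda_m}M_m\,]$ has norm at most one. The same condition on the transpose is $ww^T\le R(\lambda)$.

The function $V_\tau(w)$ is convex in $\tau$ and finite at the reciprocal of $\lambda^\circ$. So the infimum defining $V^{on}$ may be restricted to $\tau>0$, and compactness of $\Lambda$ gives the inclusion $\subseteq$ in (5). Conversely, $ww^T\le R(\lambda)$ implies $(1-\epsilon)ww^T\le R((1-\epsilon)\lambda+\epsilon\lambda^\circ)$. Thus $V^{on}(w)\le1/(1-\epsilon)$ for every $\epsilon\in(0,1)$. □

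For $j=1,\dots,m$, solve the semidefinite program
$$\gamma_j^{-2}=\max\{\lambda_j:\ R(\lambda)\ge0\}, \tag{6}$$
and let $\lambda^{(j)}$ be a maximizer truncated after its $j$-th entry. Put $\gamma_0=1$ and $\lambda^{(0)}=0$. By Lemma 1,
$$R(\lambda^{(j)})\ge\gamma_j^{-2}E_j,\qquad R(\lambda)\le\sum_{j=0}^m\gamma_j^{-2}E_j\quad\text{for all }\lambda\in\Lambda. \tag{7}$$
The proposed design is the average
$$\hat\lambda=\frac1{m+1}\sum_{j=0}^m\lambda^{(j)},\qquad\hat\tau_j=1/\hat\lambda_j. \tag{8}$$

The lower bounds will come from one family of fully measured plants with an uncertain input gain:
$$\Sigma_d:\qquad x(t+1)=\tfrac12\Pi x(t)+e_1\big(u(t)+p(t)\big),\qquad q(t)=u(t)\in\mathbb R.$$
Here $\Pi$ is the cyclic shift of $\mathbb R^d$, $K=0$ and $z=x_m$. The map $(x,c_0,\dots,c_{m-1})\mapsto w$ is a linear bijection.

Multiply $v_j,s_j,w_j$ by $2^{1-j}$ for $j\ge1$. This rescales each multiplier by a factor depending only on its lag, and gives
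$$z=w_0+\sum_{j=1}^me_{j\bmod d}\,v_j,\qquad|v_j|\le|w_j|,$$
with residues taken in $\{1,\dots,d\}$. Split the scalar coordinates of $w$ into $d$ classes: the subvector $w_{(g)}$ consists of the $g$-th entry of $w_0$ and the $w_j$ with $j\ge1$, $j\equiv g$.

The matrix $R(\lambda)$ is diagonal. Its entries in class $g$ are $1-\sum_{j\equiv g}\lambda_j$ and the $\lambda_j$ with $j\equiv g$. Choosing them proportional to the moduli of the entries of $w_{(g)}$ shows that
$$V^{on}(w)=V^{ex}(w)=\sum_{g=1}^d\|w_{(g)}\|_1^2. \tag{9}$$
Comparing support functions, every safe $\mathcal E(R)$ satisfies $\xi^TR\xi\le\sum_g\|\xi_{(g)}\|_\infty^2$. We may average this over sign vectors supported on one class, or apply it to vectors with one nonzero entry per class. These two choices give the following result.

**Lemma 2.** *For $\Sigma_d$, every safe ellipsoid $\mathcal E(R)$ satisfies $\operatorname{tr}R\le d$. Each principal submatrix of $R$ with one index from each class is at most $I$.* □

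**Theorem 1.** *For every requirement (3), the multipliers (8) satisfy*
$$\sum_{j=0}^m\gamma_j^2\|w_j\|^2\le V^{on}(w)\le V_{\hat\tau}(w)\le(m+1)\sum_{j=0}^m\gamma_j^2\|w_j\|^2\quad\text{for all }w. \tag{10}$$
*Their loss is therefore at most $m+1$. For $\Sigma_1$, no safe ellipsoid has smaller loss.*

*Proof -* Since $R$ is affine, (7) gives
$$R(\lambda)\le\sum_j\gamma_j^{-2}E_j\le(m+1)R(\hat\lambda)\qquad\text{for all }\lambda\in\Lambda. \tag{11}$$
In particular $R(\hat\lambda)>0$ and $\hat\lambda>0$, and (10) follows from Lemma 1.

For $\Sigma_1$, all $m+1$ unit coordinate vectors belong to $\mathcal W^{on}$ by (9). If a safe $\mathcal E(R)$ has loss at most $\alpha$, every diagonal entry of $R$ is at least $1/\alpha$. Lemma 2 gives $\alpha\ge m+1$. □

**Remark 2 -** The rule of [1, 5] minimizes the largest eigenvalue of the quadratic form in the measurement and the moves. Take $x(t+1)=ax(t)+p(t)$, $q=u$, $K=0$ and $z=x_1$, with $0<a<1$. Then
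$$V_\tau=\frac{a^2x^2}{1-\lambda}+\frac{c_0^2}{\lambda},\qquad V^{on}=(a|x|+|c_0|)^2.$$
The rule selects $\lambda=1/(1+a^2)$. At $c_0=0$ the ratio $V_\tau/V^{on}$ equals $1+a^{-2}$, which is unbounded as $a\to0$. The design (8) has loss $2$. □

## 4. MPC strategy based on stored ellipsoids

This section first determines what is gained by storing several ellipsoids. It then links the prediction steps so as to obtain recursive feasibility, and derives a control algorithm.

### 4.1 Libraries of ellipsoids

A library of safe ellipsoids $\mathcal E(R_1),\dots,\mathcal E(R_L)$ can be used in two ways. *Switching* uses their union. *Blending* uses their convex hull, which is also safe and replaces $\|z\|^2\le J$ by the second-order cone constraint
$$w=\sum_{l=1}^LR_l^{1/2}\eta_l,\qquad\sum_{l=1}^L\|\eta_l\|\le\sqrt J.$$
Let $L_{sw}(m,\alpha)$ and $L_{bl}(m,\alpha)$ be the least library sizes that suffice, in the respective modes, for loss at most $\alpha$ on every requirement with at most $m$ channels.

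The lower bounds use the next estimate, which is proved in the Appendix.

**Lemma 3.** *Take $t$ disjoint groups of $h$ coordinates each. Let $\xi$ have one entry $\pm1$ in each group and zeros elsewhere, with all positions and signs uniform and independent. Let $Z\ge0$, and suppose that each principal submatrix of $Z$ with one index per group is at most $I$. Then*
$$\Pr\{\xi^TZ\xi\ge\beta\}\le\exp\Big(\frac{\operatorname{tr}Z}{h}-\frac\beta4\Big).$$

**Theorem 2.** *For $m\ge1$ and $\alpha\ge7$,*
$$\frac1{16}\Big\lfloor\frac m{\lceil32\alpha\rceil}\Big\rfloor\le\ln L_{sw}(m,\alpha)\le\frac{4m}\alpha+\ln(3m^2), \tag{12}$$
$$\frac1{8\alpha}\Big\lfloor\frac m{\lceil8\alpha\rceil}\Big\rfloor\le\ln L_{bl}(m,\alpha)\le2\Big\lceil\frac{49m}{\alpha^2}\Big\rceil\ln\alpha. \tag{13}$$
*Moreover, blending $4(m+1)$ ellipsoids suffices for loss $3\sqrt{m+1}$. All the upper bounds are achieved by ellipsoids $\mathcal E(R(\lambda))$ with $\lambda\in\Lambda$.*

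*Proof -* The upper bounds increase with $m$, so we may assume that there are exactly $m$ active channels.

*Switching, upper bound.* Put $\hat R=R(\hat\lambda)$ and
$$|\delta|=\big\|\hat R^{-1/2}\big(R(\delta)-R(0)\big)\hat R^{-1/2}\big\|.$$
This is a norm on $\mathbb R^m$, because the last nonzero entry $\delta_j$ produces the diagonal block $\delta_jI$ in $R(\delta)-R(0)$. By (11), $\Lambda$ lies in the ball of radius $m$ around $\hat\lambda$. A maximal set $\mathcal N\subset\Lambda$ with mutual distances greater than one therefore has at most $(2m+1)^m$ points, by comparison of volumes. Every $\lambda\in\Lambda$ satisfies $R(\lambda)\le R(\mu)+\hat R$ for some $\mu\in\mathcal N$.

For $\mu\in\mathcal N$, consider
$$\Lambda_\mu=\frac{\mu+\hat\lambda}\alpha+\Big(1-\frac2\alpha\Big)\Lambda\subseteq\Lambda.$$
Each $\lambda'\in\Lambda_\mu$ satisfies $R(\mu)+\hat R\le\alpha R(\lambda')$. By (5), a set of points meeting every $\Lambda_\mu$ gives loss at most $\alpha$.

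The relative volume of $\Lambda_\mu$ is $(1-2/\alpha)^m\ge e^{-4m/\alpha}$. So $L$ independent uniform points of $\Lambda$ miss some $\Lambda_\mu$ with probability at most $(2m+1)^m\exp(-Le^{-4m/\alpha})$. This is less than one for some integer $L\le3m^2e^{4m/\alpha}$.

*Blending, upper bound.* Apply (1) to the polynomials of degree at most $r$ on $\Lambda$, a space of dimension $n=\binom{m+r}r$. This gives points $\lambda^1,\dots,\lambda^L$ with $L\le4n$. For each $\xi$, the function $f(\lambda)=\xi^TR(\lambda)\xi$ is affine and nonnegative on $\Lambda$. Taking $g=f^r$ yields
$$\max_{\lambda\in\Lambda}\xi^TR(\lambda)\xi\le(9n)^{1/(2r)}\max_l\xi^TR(\lambda^l)\xi.$$
The two maxima are the squared support functions of $\mathcal W^{on}$ and of the blended set. Hence the loss is at most $(9n)^{1/(2r)}$.

The choice $r=1$ gives the claim about $4(m+1)$ ellipsoids. For $r=\lceil49m/\alpha^2\rceil$, we have $1+m/r\le2\alpha^2/49$. Since $18e<49$,
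$$n\le\big(e(1+m/r)\big)^r\le(\alpha^2/9)^r.$$
Thus $9n\le\alpha^{2r}$. The loss is at most $\alpha$, and $L\le\alpha^{2r}$.

*Switching, lower bound.* Use $\Sigma_1$, with $h=\lceil32\alpha\rceil$ and $t=\lfloor m/h\rfloor$. We may assume $t\ge1$. Draw $\xi$ as in Lemma 3. By (9), $V^{on}(\xi)=t^2$, so some matrix $R$ of the library must satisfy
$$\xi\xi^T\le\alpha t^2R. \tag{14}$$

Fix $R$, and let $Z$ be its spectral projector for the eigenvalues at least $1/(2\alpha t)$. Lemma 2 gives $\operatorname{tr}Z\le2\alpha t$. Under (14), the vector $\eta=(I-Z)\xi$ satisfies
$$\|\eta\|^4=(\eta^T\xi)^2\le\alpha t^2\eta^TR\eta\le\tfrac t2\|\eta\|^2.$$
Therefore $\xi^TZ\xi=t-\|\eta\|^2\ge t/2$. By Lemma 3, this has probability at most $\exp(2\alpha t/h-t/8)\le e^{-t/16}$. The library must cover every outcome, so $L\ge e^{t/16}$.

*Blending, lower bound.* Use $\Sigma_d$, with $h=\lceil8\alpha\rceil$ and $d=\lfloor m/h\rfloor$. We may assume $d\ge1$. Choose a group of $h$ coordinates in each class and draw $\xi$ as in Lemma 3. Now $V^{on}(\xi)=d$, so $\xi/\sqrt{\alpha d}$ belongs to the blended set. Evaluating the support function at $\xi$ shows that $\xi^TR\xi\ge d/\alpha$ for some $R$ in the library.

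For fixed $R$, Lemmas 2 and 3 bound the probability of this event by $\exp(d/h-d/(4\alpha))\le e^{-d/(8\alpha)}$. Hence $L\ge e^{d/(8\alpha)}$. □

For libraries of size $m^a$ with fixed $a>1$, the optimal worst-case loss of switching is thus of order $m/\log m$. That of blending lies between orders $\sqrt{m/\log m}$ and $\sqrt m$. The logarithmic gap in (13) is not closed here.

### 4.2 Recursive feasibility constraints

From now on **the whole state is measured**; Remark 4 explains this restriction. Consider a constraint $\|z_k\|\le1$ on the signal $z_k=C_zx_k+D_zc_k$. Input rate limits take this form once $u(t-1)$ is appended to the state.

Let $U_k(x,c_0,\dots,c_k)$ be positive semidefinite quadratic forms. We call them *shift-consistent* if $U_0\ge\|z_0\|^2$ and
$$U_{k-1}(\Phi_Kx+Gc_0+B_pp,\ c_1,\dots,c_k)\le U_k(x,c_0,\dots,c_k)\quad\text{whenever }\|p\|\le\|q_0\|. \tag{15}$$
By homogeneity, (15) says exactly that $U_k\le1$ implies $U_{k-1}\le1$ for the shifted moves one sampling time later. This is the step used in the standard proof of recursive feasibility.

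Write $R_k$, $\Lambda_k$ and $V_k^{on}$ for the objects associated with $z_k$. The blocks
$$M_{0j}=C_z\Phi_K^{j-1}B_p,\qquad M_{ij}=C_K\Phi_K^{j-i-1}B_p\quad(1\le i<j)$$
do not depend on $k$. Consequently $R_{k+1}(\lambda,0)=\operatorname{diag}(R_k(\lambda),0)$. By Lemma 1, $\Lambda_k$ is then both the projection of $\Lambda_{k+1}$ and its section at $\lambda_{k+1}=0$. In particular, $\gamma_j$ does not depend on $k\ge j$.

Given one sequence $\sigma_1,\sigma_2,\dots\ge0$, let $W_k$ be the bound (4) for $z_k$ with $\tau=(\sigma_1,\dots,\sigma_k)$. The multipliers now depend only on the lag.

**Lemma 4.** *If the functions $W_k$ are finite, they are shift-consistent quadratic forms. Conversely, if $[C_K\ D_q]\neq0$, then for every shift-consistent family $U_k$ there is a sequence $\sigma$ with $W_k\le U_k$ for all $k$.*

*Proof -* Taking the supremum over $p_0$ last in (4) gives $W_0=\|z_0\|^2$ and
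$$W_k=\sup_p\Big\{W_{k-1}(\Phi_Kx+Gc_0+B_pp,\ c_1,\dots,c_k)+\sigma_k\big(\|q_0\|^2-\|p\|^2\big)\Big\}. \tag{16}$$
A finite partial supremum of a quadratic form is a quadratic form, and (16) implies (15).

Conversely, apply the S-lemma to (15) in the variables $(x,c,p)$. It gives $\sigma_k\ge0$ such that $U_k$ dominates the right-hand side of (16) with $U_{k-1}$ in place of $W_{k-1}$. Induction gives $W_k\le U_k$. □

Thus lag-dependent multipliers are as good as any shift-consistent ellipsoids. Their losses are governed by a Kraft-type inequality.

**Theorem 3.** *Let $H$ be a positive integer or $\infty$, and let $1\le\alpha_1\le\alpha_2\le\cdots$. The following statements are equivalent.*

1. *Every fully measured plant (2) and signal $z$ admit a shift-consistent family up to step $H$ with $U_k\le\alpha_kV_k^{on}$ for all integers $1\le k\le H$.*
2. *For all integers $1\le k\le H$,*
$$\frac1{\alpha_k}+\sum_{j=1}^k\frac1{\alpha_j}\le1. \tag{17}$$

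*Proof -* Assume statement 1 and apply it to $\Sigma_1$. Lemma 4 gives a sequence $\sigma$ with $W_k\le\alpha_kV_k^{on}$. All its entries are positive, since otherwise (4) would be infinite. In the rescaled coordinates of Section 3, its reciprocal $\lambda$ gives
$$R_k(\lambda)=\operatorname{diag}\Big(1-\sum_{j\le k}\lambda_j,\ \lambda_1,\dots,\lambda_k\Big).$$
As in Theorem 1, each diagonal entry is at least $1/\alpha_k$. Step $j$ gives $\lambda_j\ge1/\alpha_j$, and the first entry at step $k$ then gives (17).

Now assume (17). For each $k\le H$ and each nonconstant affine function $f$ that is nonnegative on $\Lambda_k$, impose on the unknown sequence $\lambda$ the linear inequality
$$f(\lambda_1,\dots,\lambda_k)\ge\alpha_k^{-1}\max_{\Lambda_k}f. \tag{18}$$
Call $k$ its *level*. We claim that every finite family of these inequalities has a solution.

Suppose not, and take a minimal infeasible family $a_i^T\lambda\ge b_i$, $i=1,\dots,r$, with functions $f_i$ and levels $k_1\le\dots\le k_r$. Necessarily $r\ge2$. Farkas' lemma gives $\omega\ge0$ with $\sum\omega_ia_i=0$ and $\sum\omega_ib_i=1$. By minimality, all $\omega_i$ are positive.

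Every linear relation among the $a_i$ is a multiple of $\omega$. Otherwise, subtracting a multiple of $\omega$ would give $\omega'\ne0$ with $\sum\omega_i'a_i=0$ and $\sum\omega'_ib_i=0$. Moving from $\omega$ along $\omega'$ or $-\omega'$ until an entry vanishes would then certify the infeasibility of a smaller family.

Hence $a_1,\dots,a_{r-1}$ are linearly independent. The first $i$ of them involve only the first $k_i$ coordinates. So $k_i\ge i$ for $i\le r-1$, and $k_r\ge r-1$. Monotonicity of the $\alpha_k$ and (17) give
$$\sum_{i=1}^r\frac1{\alpha_{k_i}}\le\sum_{i=1}^{r-1}\frac1{\alpha_i}+\frac1{\alpha_{r-1}}\le1.$$

Let $\mu^i$ maximize $f_i$ on $\Lambda_{k_i}$, and extend it by zeros. The point $\sum_i\mu^i/\alpha_{k_i}$ is a convex combination of the $\mu^i$ and $0$. Each $f_l$ is nonnegative at all these points, by the projection and section properties of the sets $\Lambda_k$. The combination therefore satisfies all $r$ inequalities. This contradiction proves the claim.

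The choices $f=\lambda_j$ and $f=\gamma_j^{-2}-\lambda_j$ in (18) confine $\lambda_j$ to $[0,\gamma_j^{-2}]$. The product of these intervals is compact, so one sequence $\bar\lambda$ satisfies all the inequalities. Constant nonnegative functions satisfy (18) trivially. Taking $f=\xi^TR_k(\cdot)\xi$ for every $\xi$ gives
$$R_k(\lambda)\le\alpha_kR_k(\bar\lambda)\qquad\text{for all }\lambda\in\Lambda_k.$$
In particular $R_k(\bar\lambda)>0$. Put $\sigma_j=1/\bar\lambda_j$ on active lags and $\sigma_j=0$ on the others. By Lemmas 1 and 4, the forms $W_k$ are shift-consistent and satisfy $W_k\le\alpha_kV_k^{on}$. □

For finite $H$, the constant profile $\alpha_k=H+1$ is achievable. The stepwise optimal profile $\alpha_k=k+1$ of Theorem 1 fails already at $k=2$. For $H=\infty$, a sufficiently large multiple of $k\log^2(k+1)$ is achievable, but no profile of order $k\log k$ is.

**Remark 3 -** In [1], the multiplier of a given lag is required not to decrease with the prediction step. This ordering does not by itself imply (15). For the rescaled plant $\Sigma_1$, taking all multipliers of step $k$ equal to $k+1$ respects the ordering and gives $U_k=(k+1)\|w\|^2$. At $w=(1,0,1)$ one has $U_2=6$. The admissible value $v_2=1$ leads to $w=(2,0)$, where $U_1=8$. □

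**Remark 4 -** With unmeasured states, feasibility can be lost for a reason unrelated to the multipliers. Take
$$\Phi_K=\tfrac23\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad G=e_1,\qquad B_p=0,\qquad S=1.$$
The requirement that the next unmeasured state lie in $[-1,1]$ for all current $|x_{na}|\le1$ holds exactly when $|y|\le1/2$. From $y=0$, whatever $c_0$ is applied, one of the states $x_{na}=\pm1$ leads to $|y|\ge2/3$. Theorems 1 and 2 apply to each constraint of [1], but they do not remove this obstruction. □

### 4.3 MPC Algorithm

Suppose that finitely many constraints $\|C_zx+D_zc\|\le1$ are prescribed, and that together they define a bounded set of pairs $(x,c)$. Let $\bar q>0$ bound $\|C_Kx+D_qc\|$ on this set. Suppose also that $K$ is quadratically stabilizing, in the sense that
$$\|\Phi_Kx+B_pp\|_P^2+\tau_*\big(\|C_Kx\|^2-\|p\|^2\big)\le\theta^2\|x\|_P^2\quad\text{for all }x,p, \tag{19}$$
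for some $P>0$, $\tau_*>0$ and $0<\theta<1$.

Choose $\kappa>0$ with $C_z^TC_z\le\kappa P$ for every constrained signal, and put $\epsilon_j=\sqrt{\kappa\tau_*}\,\theta^{j-1}$. Fix an integer $\nu\ge0$ such that
$$\bar q\sum_{j>\nu}\epsilon_j\le1, \tag{20}$$
and let $b=\sqrt{\nu+1}$. For each signal, use the points $\lambda^{(j)}$ from (6), extended by zeros, with $\lambda^{(j)}=0$ for inactive $j$. On the active lags, define
$$\frac1{\sigma_i}=\frac1{b(b+1)}\sum_{j\le\nu}\lambda_i^{(j)}+\frac{\bar q}{(b+1)\,\epsilon_i^2}\sum_{j\ge\max(i,\nu+1)}\epsilon_j, \tag{21}$$
and set $\sigma_i=0$ on the others. The last series is geometric.

For a control horizon $N\ge1$, put $c_k=0$ for $k\ge N$. Let $\mathcal F_N^{off}$ be the set of $(x,c_0,\dots,c_{N-1})$ such that $W_k\le1$ for all signals and all $k\ge0$. Define $\mathcal F_N^{on}$ in the same way with $V_k^{on}$.

---

**Stored Multiplier MPC Algorithm (SM-MPC)**

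*Off-line phase:*

- A1: **Compute** $P,\tau_*,\theta$ satisfying (19), and $\nu$ satisfying (20).
- A2: **Solve** (6) for each constrained signal and each active lag $j\le\nu$.
- A3: **Form** the multipliers (21).
- A4: **Store** square-root factors of finitely many forms $W_k$ that describe $\mathcal F_N^{off}$.

*On-line phase:*

- B1: **Given** $x(t)$, minimize $\sum_{k<N}\|c_k\|^2$ subject to $(x(t),c)\in\mathcal F_N^{off}$.
- B2: **Apply** $u(t)=Kx(t)+c_0^*(t)$.
- B3: **Repeat** from B1 at the next sampling time.

---

**Theorem 4.** *Assume full state measurement, bounded constraints and (19). For every $N\ge1$, the set $\mathcal F_N^{off}$ is described by finitely many convex quadratic inequalities, and*
$$\mathcal F_N^{off}\subseteq\mathcal F_N^{on}\subseteq\big(1+\sqrt{\nu+1}\,\big)\,\mathcal F_N^{off}, \tag{22}$$
*where $\nu$ does not depend on $N$. If step B1 is feasible initially, it remains feasible, the constraints hold at all times, and $x(t)\to0$ for every admissible uncertainty. The origin is asymptotically stable.*

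*Proof -* Use first the multipliers $\epsilon_j^2$, with $c=0$. By (16), (19) and induction, they certify the bound $\kappa\theta^{2k}\|x\|_P^2$ at step $k$. By Lemma 1, every initial segment of $\lambda^*=(\epsilon_j^{-2})_j$ therefore belongs to the corresponding $\Lambda_k$.

The sequence (21) combines the points $\lambda^{(j)}$, $0\le j\le\nu$, with weights $1/(b(b+1))$, and the truncations $(\lambda^*)^{[j]}$, $j>\nu$, with weights $\bar q\epsilon_j/(b+1)$. By (20), the total weight is at most one; any remainder is placed on $0$. Item 2 of Lemma 1 bounds $R_k$ at this sequence from below by a positive definite block-diagonal matrix, and item 3 gives
$$W_k\le b(b+1)\sum_{j\le\min(\nu,k)}\gamma_j^2\|w_j\|^2+\frac{b+1}{\bar q}\sum_{\nu<j\le k}\epsilon_j\|w_j\|^2. \tag{23}$$

On $\mathcal F_N^{on}$, the first sum is at most one by (10). The nominal trajectory satisfies the constraints, so $\|w_j\|\le\bar q$ for $j\ge1$. Hence (20) and (23) give $W_k\le b(b+1)+(b+1)=(b+1)^2$. Together with $V_k^{on}\le W_k$, this proves (22).

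By (19), $\|\Phi_Kx\|_P\le\theta\|x\|_P$. For fixed $N$, the nominal predictions therefore satisfy $\|w_j\|\le C_1\theta^{k-j}\|(x,c)\|$. Substitution in (23) gives
$$W_k\le C_2\,\theta^k\|(x,c)\|^2, \tag{24}$$
with constants independent of $k$. The constraints with $k<N$ already bound $(x,c)$, because $W_k$ dominates the nominal value of $\|z_k\|^2$. By (24), they imply all the constraints with sufficiently large $k$.

Let $c^*(t)$ be optimal at time $t$. By Lemma 4, the value of $W_k$ at the next state and the shifted moves $(c_1^*(t),\dots,c_{N-1}^*(t),0)$ does not exceed the previous value of $W_{k+1}$. The shifted moves are thus feasible. The inequalities $W_0\le1$ are the prescribed constraints.

The optimal cost decreases by at least $\|c_0^*(t)\|^2$ at each step, so $c_0^*(t)\to0$. Writing $p=\Delta C_Kx+\Delta D_qc_0^*$ and using (19), we obtain
$$\|x(t+1)\|_P\le\theta\|x(t)\|_P+C_3\|c_0^*(t)\|.$$
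Hence $x(t)\to0$. Finally, (24) shows that $c=0$ is feasible, and therefore optimal, near the origin. There the $P$-norm contracts, which proves stability. □

## Appendix

### Proof of Lemma 3

We use Gaussian linearization, as in [17]. Condition on the support $T$ of $\xi$. Let $Z_T$ be the corresponding principal submatrix, and let $g$ be an independent standard Gaussian vector. Since $\cosh a\le e^{a^2/2}$,
$$\mathbb E\big[e^{\xi^TZ\xi/4}\,\big|\,T\big]=\mathbb E\big[e^{g^TZ_T^{1/2}\xi_T/\sqrt2}\,\big|\,T\big]\le\mathbb E_g\,e^{g^TZ_Tg/4}=\det(I-Z_T/2)^{-1/2}.$$
The eigenvalues of $Z_T$ lie in $[0,1]$, where $1-a/2\ge e^{-a}$. The last expression is therefore at most $\exp(\operatorname{tr}Z_T/2)$.

The positions are independent, and $e^{a/2}\le1+a$ on $[0,1]$. Averaging over $T$ gives
$$\mathbb E\,e^{\xi^TZ\xi/4}\le\prod_{\text{groups }\mathcal I}\Big(1+\frac1h\sum_{i\in\mathcal I}Z_{ii}\Big)\le e^{\operatorname{tr}Z/h}.$$
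Markov's inequality completes the proof. □
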